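\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cx}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{One-to-one transformations and mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Owen showed that the standard uniformity preserving maps from the cube to the simplex, ball and sphere lack the square integrable mixed partial derivatives used in the theory of scrambled nets. We ask how smooth such a map can be. Let $d\ge2$, and consider continuous uniformity preserving maps on $[0,1]^d$ that take the open cube bijectively onto the interior of the target. For the simplex, such a map can have all of its mixed partial derivatives, of order at most one in each variable, in $L^p$ if and only if $p<3$. For the ball the condition is $p<2+1/(d-1)$. Both ranges are attained by homeomorphisms. If parts of the boundary of the cube may be glued together, then every $p<3$ is attainable for the ball and the sphere too, though we do not show that this is optimal. All of these ranges include $p=2$, so equally weighted scrambled nets have root mean squared error $O(n^{-3/2}(\log n)^{(d-1)/2})$ for $C^d$ integrands on all three domains.
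\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) points are constructed in the unit cube. To integrate over a $d$-dimensional simplex, ball or sphere $\cx$, one usually passes them through a uniformity preserving transformation $\tau:[0,1]^d\to\cx$, meaning one for which
\begin{equation}\label{eq:up}
\frac1{\vol(\cx)}\int_\cx f(x)\rd x=\int_{[0,1]^d}f(\tau(u))\rd u
\end{equation}
holds for all integrable $f$. The accuracy of the resulting rule depends on the mixed partial derivatives of $f\circ\tau$. If they are in $L^2$, then scrambled nets have a root mean squared error (RMSE) of order $n^{-3/2}$, apart from logarithms.

\citet{bo16} tested the maps of \citet{fw} against this requirement. Those maps have bounded variation in the sense of Hardy and Krause, but for $d\ge2$ none of them meets the $L^2$ condition. For instance, the map to the ordered simplex has the component $u_d^{1/d}$, whose derivative is in $L^p$ only for $p<d/(d-1)$. Basu and Owen recovered the $n^{-3/2}$ rate on the simplex by giving up \eqref{eq:up} and using importance weights.

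We ask whether the fault lies with those particular maps or with the shape of the domains. A one-to-one map must flatten some corners of the cube without changing volume, and that has a cost in smoothness. Call $\tau$ \emph{seamless} if it is continuous on $[0,1]^d$, satisfies \eqref{eq:up}, and maps $(0,1)^d$ bijectively onto the interior of $\cx$. This class contains the uniformity preserving homeomorphisms and also the simplex maps of Fang and Wang. For every $d\ge2$, we prove that a seamless map with mixed partial derivatives in $L^p$ exists if and only if
\[
p<3\quad\text{for the simplex},\qquad\qquad p<2+\frac1{d-1}\quad\text{for the ball}.
\]
The $L^2$ condition can therefore be met in every dimension, although for the ball the margin tends to zero as $d$ grows.

The exponent $3$ can be seen at a corner $(a,b)=(0,0)$ of a square that is sent to a straight piece of boundary. With $\alpha=1-1/p$, the image of $[0,r]^2$ has length $O(r^\alpha)$ and height $o(r^{2\alpha})$. Its area has order $r^2$, so $\alpha<2/3$. To reach this limit we use the coordinate $a^{2/3}-b^{2/3}$ along the boundary. It stretches the corner a great deal, and because it is additive, it has no mixed derivative at all.

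Here is an outline. Section~\ref{sec:smooth} defines the smoothness classes, and Section~\ref{sec:comp} gives the facts about composition that we need. Section~\ref{sec:nec} shows that the two exponents above cannot be reached. Section~\ref{sec:three} constructs the map to the simplex and uses it to obtain maps to the ball and the sphere that have seams. Section~\ref{sec:ball} constructs the seamless map to the ball. Section~\ref{sec:rqmc} gives the consequence for scrambled nets and describes what remains open.

Explicit uniformity preserving maps have been given by \citet{sc} for the disk, by \citet{pc} for the simplex, and by \citet{bfl} for several symmetric spaces. \citet{bo15} point to the mismatch in the number of corners as a difficulty for the triangle. \citet{liu} gives conditions on transport maps for an RMSE of order nearly $n^{-1}$. The closest sharp results that we know are those of \citet{li}, who finds the critical first order Sobolev exponents for volume preserving homeomorphisms from a ball onto domains with cusps. Our necessary conditions use a volume comparison of the same general kind. First derivatives alone do not detect corners, since the cube, simplex and ball are equivalent under bi-Lipschitz maps with constant Jacobian \citep[Lemma 2.1]{li}. We know of no earlier seamless map to the simplex or ball that meets the $L^2$ condition, even for $d=2$.

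\section{Smoothness conditions}\label{sec:smooth}

Throughout, $d\ge2$. The domains are the simplex
\[
\Delta_d=\{(x_0,\dots,x_d)\in[0,\infty)^{d+1}: x_0+\dots+x_d=1\},
\]
the closed unit ball $B_d\subset\real^d$, and the unit sphere $\mathbb S^d\subset\real^{d+1}$. The interior of $\Delta_d$ is taken within its affine hull. Smooth means $C^\infty$, including at boundary points, and $f\in C^d(\cx)$ means that $f$ extends to a $C^d$ function on a neighborhood of $\cx$. Constants $C$ may change from line to line and may depend on $d$.

For $v\subseteq1{:}d=\{1,\dots,d\}$, the operator $\partial^v$ differentiates once in each variable indexed by $v$. The point $u_v{:}t_{-v}$ takes its coordinates in $v$ from $u$ and the others from $t$. For a closed box $R$, let $W^p(R)$ be the space of continuous functions $F$ on $R$ with
\[
\|F\|_{W^p}=\sum_{v\subseteq1:d}\|\partial^vF\|_{L^p(R)}<\infty .
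\]
We omit $R$ when it is clear, and a map is in $W^p$ when its components are. The derivatives are weak derivatives, so that, for example, $\min(u_1,u_2)\notin W^1$.

We use three standard properties of these spaces. Membership is local. A continuous function that is in $W^p$ on each cell of a finite rectangular grid is in $W^p$, because the boundary terms cancel on integrating by parts. Finally, for $p<\infty$, dilation followed by mollification gives smooth approximations that converge both uniformly and in $W^p$.

Let $u^{(1)},\dots,u^{(n)}$ be a $(t,m,d)$-net in base $b$ with a nested uniform scramble, where $n=b^m$ and $t$ and $b$ are fixed. If $F\in W^2$, then
\begin{equation}\label{eq:rate}
\mathrm{Var}\Bigl(\frac1n\sum_{i=1}^nF(u^{(i)})\Bigr)=O\bigl(n^{-3}(\log n)^{d-1}\bigr).
\end{equation}
This rate is due to \citet{o97,o98}, and weak derivatives are enough for it. Owen bounds the variance by $Cn^{-1}\sum_{v\ne\varnothing}\sum_{|\kappa|>m-t-|v|}\sigma_{v,\kappa}^2$, where $\sigma_{v,\kappa}$ is the $L^2$ norm of the base $b$ Haar component of $F$ with variables $v$ and scales $\kappa\in\mathbb N_0^{v}$. The Poincar\'e inequality in each variable of $v$ gives $\sigma_{v,\kappa}\le b^{-|\kappa|}\|\partial^vF\|_2$, and \eqref{eq:rate} follows. By comparison, the scrambled geometric nets of \citet{bo17}, which are based on recursive partitions, have RMSE $O(n^{-1/2-1/d})$ on one $d$-dimensional domain.

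\section{Function composition}\label{sec:comp}

\citet{bo16} control $f\circ\tau$ by applying H\"older's inequality to a Faa di Bruno formula. With equal exponents, their condition for $f\circ\tau\in W^2$ is $\tau\in W^{2d}$. We will see that no seamless map to $\Delta_d$ or $B_d$ is that smooth, so we need a rule that loses no integrability. The idea is the familiar one behind the algebra property of such spaces; see \citet{bt} and \citet{ns}.

\begin{lemma}\label{lem:env}
Let $1\le p<\infty$, $F\in W^p([0,1]^d)$ and $\varnothing\ne v\subseteq1{:}d$. Put
\[
M_v(u_v)=\sum_{w\supseteq v}\int|\partial^wF(u_v{:}t_{-v})|\rd t_{-v}.
\]
Then $\|M_v\|_p\le\|F\|_{W^p}$, and $|\partial^vF(u)|\le M_v(u_v)$ almost everywhere. For every box $E\subseteq[0,1]^{|v|}$ and every fixed $u_{-v}$, the alternating sum of $F(\,\cdot\,{:}u_{-v})$ over the vertices of $E$ has absolute value at most
\begin{equation}\label{eq:alt}
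\int_EM_v\le\vol(E)^{1-1/p}\,\|M_v\|_{L^p(E)}.
\end{equation}
\end{lemma}
\begin{proof}
For smooth $F$, apply $\sup_{[0,1]}|h|\le\int_0^1(|h|+|h'|)$ to $\partial^vF$ in each variable outside $v$. The alternating sum is the integral of $\partial^vF$ over $E$. The general case follows by approximation.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $1\le p<\infty$ and $\tau\in W^p$. If $f$ is $C^d$ on a neighborhood of the image of $\tau$, then $f\circ\tau\in W^p$.
\end{lemma}
\begin{proof}
For smooth $\tau$, the formula of \citet{cs} writes $\partial^v(f\circ\tau)$ as a finite sum of terms
\[
(\partial_{k_1}\cdots\partial_{k_s}f)(\tau)\prod_{r=1}^s\partial^{\ell_r}\tau_{k_r},
\]
where $\ell_1,\dots,\ell_s$ partition $v$. By Lemma~\ref{lem:env}, the factors in the product are dominated by $L^p$ functions of disjoint sets of variables. Fubini's theorem then shows that $(F_1,\dots,F_s)\mapsto\prod_r\partial^{\ell_r}F_r$ is a bounded multilinear map from $(W^p)^s$ to $L^p$. Every term therefore converges in $L^p$ along smooth approximations to a general $\tau$.
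\end{proof}

We also need to change the input variables one at a time.

\begin{lemma}\label{lem:sub}
Let $g$ be a bounded probability density on a compact interval $I$, smooth and positive in the interior, with distribution function $G$. Suppose that $\int_Ig^{1-p'}<\infty$ for some $p'>p\ge1$. If $T\in W^q(I^d)$ for all $q<\infty$, then $T(G^{-1}(u_1),\dots,G^{-1}(u_d))$ is in $W^p([0,1]^d)$.
\end{lemma}
\begin{proof}
With $s_j=G^{-1}(u_j)$, the derivative indexed by $v$ is $(\partial^vT)(s)\prod_{j\in v}g(s_j)^{-1}$. As a function of $u$, the first factor is in every $L^q$ because $g$ is bounded, and the product is in $L^{p'}$. Now apply H\"older's inequality.
\end{proof}

By Lemma~\ref{lem:comp}, a map stays in $W^p$ when we follow it by a smooth diffeomorphism. The next theorem then shows that it is enough to produce some smooth positive density on the target. It extends results of \citet{moser} and \citet{ban} to domains with corners.

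\begin{theorem}\label{thm:moser}
Given two smooth, strictly positive probability densities on $\cx=\Delta_d$ or $\cx=B_d$, there is a smooth diffeomorphism of $\cx$ that carries the first to the second.
\end{theorem}
\begin{proof}
This is a special case of \citet[Theorem 7]{bmpr}.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

If $\tau$ is continuous and preserves uniformity, then every compact $E\subseteq[0,1]^d$ satisfies
\begin{equation}\label{eq:vol}
\vol(\tau(E))\ge\vol(\cx)\,\vol(E).
\end{equation}
If $\tau\in W^p$ with $1<p<\infty$, then \eqref{eq:alt} with $|v|=1$ gives
\begin{equation}\label{eq:holder}
\|\tau(u)-\tau(u')\|\le C\|u-u'\|^\alpha,\qquad\alpha=1-1/p.
\end{equation}
We combine these bounds with the following topological facts.

\begin{lemma}\label{lem:top}
A seamless map $\tau$ to $\cx=\Delta_d$ or $\cx=B_d$ sends the boundary of the cube into $\partial\cx$. The preimage of every connected subset of $\cx$ is connected.
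\end{lemma}
\begin{proof}
By invariance of domain, $\tau$ is a homeomorphism between the two interiors. If interior points $u^{(k)}$ tend to a boundary point of the cube, then $\tau(u^{(k)})$ cannot tend to an interior point of $\cx$. This proves the first claim.

For $x\in\cx$, let $U_\delta$ be the convex set of interior points of $\cx$ within distance $\delta$ of $x$. The fiber $\tau^{-1}(x)=\bigcap_{\delta>0}\overline{\tau^{-1}(U_\delta)}$ is a nested intersection of nonempty compact connected sets, so it is nonempty and connected. A continuous closed surjection with connected fibers pulls connected sets back to connected sets.
\end{proof}

\begin{theorem}\label{thm:necball}
No seamless map from $[0,1]^d$ to $B_d$ is in $W^p$ for $p\ge2+1/(d-1)$.
\end{theorem}
\begin{proof}
Suppose that $\tau$ is such a map. We may take $p=2+1/(d-1)$, so that $\alpha=d/(2d-1)$. The function $F=1-\|\tau\|^2$ is in $W^p$ by Lemma~\ref{lem:comp}, and it vanishes on the boundary of the cube. Thus $F(u)$ equals the alternating sum of $F$ over the box $[0,u]$. By \eqref{eq:alt}, $F=o(r^{d\alpha})$ uniformly on $[0,r]^d$ as $r\to0$.

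The set $\tau([0,r]^d)$ therefore lies within $o(r^{d\alpha})$ of the unit sphere, and by \eqref{eq:holder} it has diameter $O(r^\alpha)$. Its volume is $O(r^{(d-1)\alpha})\,o(r^{d\alpha})=o(r^d)$, which contradicts \eqref{eq:vol}.
\end{proof}

A map to the simplex need not flatten any vertex completely. The obstruction comes from faces of codimension two.

\begin{theorem}\label{thm:necsimplex}
No seamless map from $[0,1]^d$ to $\Delta_d$ is in $W^p$ for $p\ge3$.
\end{theorem}
\begin{proof}
Suppose that $\tau\in W^3$ is seamless, so that $\alpha=2/3$. By an open facet we mean the relative interior of a face of dimension $d-1$.

First assume that a point on some $(d-2)$-dimensional face of the cube is sent into an open facet of $\Delta_d$. We may take these faces to be $u_1=u_2=0$ and $x_0=0$. By Lemma~\ref{lem:top} and continuity, $\tau_0$ vanishes at all nearby boundary points of the cube. Hence there is a nondegenerate box $U\subseteq[0,1]^{d-2}$ such that, for small $r$, the function $\tau_0$ vanishes at those points of $E_r=[0,r]^2\times U$ that have $u_1u_2=0$. By \eqref{eq:alt} with $v=\{1,2\}$, we have $\tau_0=o(r^{4/3})$ uniformly on $E_r$.

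Put $\delta=r^{2/3}$. For each $j\ge3$, split the $j$th axis into $O(1/\delta)$ intervals, over each of which the functions $M_{\{j\}}$ of all components of $\tau$ integrate to at most $\delta$. This splits $E_r$ into $O(\delta^{2-d})$ boxes whose images have diameter $O(\delta)$. Consequently
\[
\vol(\tau(E_r))=O(\delta^{2-d})\,O(\delta^{d-1})\,o(r^{4/3})=o(r^2),
\]
which contradicts \eqref{eq:vol}.

In the remaining case, the preimage of each open facet of $\Delta_d$ lies in the union of the open facets of the cube. It is connected by Lemma~\ref{lem:top}, so it lies in just one of them. Because $2d>d+1$, some facet of the cube meets none of these preimages. That facet is mapped into the union of the $(d-2)$-dimensional faces of $\Delta_d$. By \eqref{eq:holder}, the slab of width $r$ along it has an image of volume $O(r^{4/3})$. This also contradicts \eqref{eq:vol}.
\end{proof}

\section{Mappings in $W^p$ for all $p<3$}\label{sec:three}

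We begin by flattening one corner in the plane. Then we show that, in any dimension, the simplex only requires such flattenings in disjoint pairs of variables.

\subsection{Mapping from a quadrant to a half plane}

Let $Q=[0,\infty)^2$ and $\mathbb H=\real\times[0,\infty)$. The polynomial map $P(a,b)=(a-b,ab)$ is a homeomorphism from $Q$ to $\mathbb H$. Its Jacobian $a+b$ vanishes at the corner, so it produces an unbounded density there. We repair this locally.

\begin{lemma}\label{lem:corner}
There is a homeomorphism $\psi:Q\to\mathbb H$ that equals $P$ outside $[0,1/4)^2$, is in $W^p$ on bounded boxes for all $p<3$, and carries Lebesgue measure to a measure with a smooth positive density on $\mathbb H$.
\end{lemma}
\begin{proof}
\emph{Step 1: an area preserving map.}
Choose $\varphi$ smooth on $(0,\infty)$, with $\varphi'\ge1/2$, with $\varphi(a)=a^{2/3}$ for $0\le a\le1/8$, and with $\varphi(a)=a$ for $a\ge1$. Choose a smooth $\zeta$ with values in $[0,1]$ and $|\zeta'|\le1/4$ that equals $1$ on $[0,1]$ and $0$ on $[6,\infty)$. Put
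\[
X(a,b)=a-b+\zeta(b)(\varphi(a)-a)-\zeta(a)(\varphi(b)-b).
\]
Then $X(b,a)=-X(a,b)$, and $X=a-b$ outside $[0,6]^2$. Since $|\varphi(a)-a|\le1$, we have $\partial_aX\ge1/4$ for $a>0$ and $\partial_bX\le-1/4$ for $b>0$.

For $x\le0$, the level set $X=x$ is an increasing curve $b=\beta(a,x)$, $a\ge0$. Define
\begin{equation}\label{eq:Y}
Y(a,b)=\int_0^a|\partial_x\beta(w,X(a,b))|\rd w\qquad\text{for }b\ge a,
\end{equation}
and $Y(b,a)=Y(a,b)$. The integrand is $1/|\partial_bX|\le4$, evaluated on the level curve. So $Y$ is continuous, and it is the time taken by the flow of $(-\partial_bX,\partial_aX)$ to reach $(a,b)$ from $\partial Q$. It increases from $0$ to $\infty$ along each level curve. Also $|X|\ge|a-b|/4$ and $Y\ge\min(a,b)-6$. Therefore $(X,Y)$ is a proper continuous bijection, and hence a homeomorphism, from $Q$ to $\mathbb H$. Off the diagonal its Jacobian is the derivative of $Y$ along the flow, which is $1$. Thus it preserves area.

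\emph{Step 2: its singularities.}
On $[0,1/8]^2$, write $s=a^{2/3}$ and $t=b^{2/3}$. Then $X=s-t$ and
\begin{align}
Y&=\frac94\int_0^1(s-w)_+^{1/2}(t-w)_+^{1/2}\rd w\notag\\
&=\frac9{16}\Bigl((s+t)\sqrt{st}-X^2\log(\sqrt s+\sqrt t)\Bigr)+\frac9{32}X^2\log|X|.\label{eq:closed}
\end{align}
By Fubini's theorem, weak derivatives may be taken under the integral. We find that $\partial_sY$ and $\partial_tY$ are bounded and that $\partial_s\partial_tY=O(\log(2+1/|s-t|))$. Lemma~\ref{lem:sub} with $g(s)\propto\sqrt s$ shows that $(X,Y)\in W^p([0,1/8]^2)$ for $p<3$.

Near a point $(0,b_0)$ with $b_0>0$, $X$ is a smooth function of $(a^{2/3},a,b)$. By the implicit function theorem, $\beta$ is a smooth function of $(a^{2/3},a,x)$ there. Substituting $w=ar$ in \eqref{eq:Y} shows that $Y$ is also a smooth function of $(a^{2/3},a,b)$. By Lemma~\ref{lem:comp} and symmetry, $(X,Y)$ is in $W^p$ near every point of $\partial Q$, for $p<3$. Where $|X|>6$ we simply have $(X,Y)=(a-b,\min(a,b))$.

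Choose a compactly supported $H$, smooth on $\real\setminus\{0\}$, such that $H(0)=0$ and $h=H'$ equals $(9/32)x^2\log|x|$ near $0$. Then $Y-h(X)$ is smooth on the whole open quadrant. Indeed, \eqref{eq:closed} and the preceding paragraph show this at interior points close to $\partial Q$. The function increases at unit rate along a smooth flow, and every trajectory passes through such points.

\emph{Step 3: cutting off the singularity on the diagonal.}
Let $\chi$ be smooth, with $\chi(y)=0$ for $y\le1$ and $\chi(y)=1$ for $y\ge2$. Let $\Theta$ be the time one map of the vector field
\[
\bigl(\chi'(y)H(x),\,-\chi(y)h(x)\bigr)
\]
on $\mathbb H$. This field is divergence free and $C^1$ with bounded derivatives, so $\Theta$ is an area preserving $C^1$ diffeomorphism. It is the identity for $y\le1$, and it equals $(x,y-h(x))$ outside a bounded set. Because $|H(x)|\le C|x|$, the value of $|x|$ changes by at most a bounded factor along a trajectory. Off the line $x=0$ the field is smooth, with second derivatives $O(\log(2+1/|x|))$. By Gronwall's inequality, the same is true of $\Theta$.

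Put $\widetilde\psi=\Theta\circ(X,Y)$. Near $\partial Q$ it equals $(X,Y)$. In the open quadrant it is $C^1$, it is smooth off the diagonal, and its second derivatives are locally $O(\log(2+1/|a-b|))$. Hence $\widetilde\psi$ is in $W^p$ on bounded boxes for $p<3$. Outside a bounded set it equals $(a-b,Y-h(X))$, which is smooth up to $\partial Q$ and has Jacobian $1$.

\emph{Step 4: matching with $P$.}
Outside a compact subset of $\mathbb H$ we now have $P\circ\widetilde\psi^{-1}(x,y)=(x,E(x,y))$, where $E$ is smooth, $E(x,0)=0$ and $\partial_yE=a+b>0$. Take a smooth $\gamma:\mathbb H\to[0,1]$ that vanishes near that compact set, equals $1$ outside a larger one, and is nondecreasing in $y$. Choose $c>0$ so small that $E\ge cy$ on the support of $\partial_y\gamma$, which is compact. Define
\[
D(x,y)=\bigl(x,\ \gamma E+(1-\gamma)cy\bigr).
\]
The second component has $y$-derivative $\gamma\,\partial_yE+(1-\gamma)c+(E-cy)\partial_y\gamma>0$. So $D$ is a smooth diffeomorphism of $\mathbb H$, and $\psi=D\circ\widetilde\psi$ equals $P$ outside a bounded set. It has the required smoothness by Lemma~\ref{lem:comp}, and it produces a smooth positive density because $\widetilde\psi$ preserves area. Finally, replace $\psi$ by $(N^{-1}\psi_1(Na,Nb),N^{-2}\psi_2(Na,Nb))$ for a large $N$. This scaling leaves $P$ unchanged and shrinks the bounded set into $[0,1/4)^2$.
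\end{proof}

\subsection{Mapping from $[0,1]^d$ to $\Delta_d$}

There is a classical correspondence between the cube and the simplex through interlacing roots. It underlies Jacobi's elliptic coordinates and the proof of Selberg's integral by \citet{and}. For $u\in[0,1]^d$, put $\lambda_j=j-1+u_j$, and define $\pi(u)$ by the partial fraction expansion
\begin{equation}\label{eq:pf}
\frac{\prod_{j=1}^d(t-\lambda_j)}{\prod_{i=0}^d(t-i)}=\sum_{i=0}^d\frac{\pi_i(u)}{t-i}.
\end{equation}
This expansion is an affine isomorphism from the monic polynomials of degree $d$ to the hyperplane $\sum_ix_i=1$. The residues $\pi_i(u)$ are nonnegative because the roots interlace the poles. The map $\pi$ is one-to-one because the roots are ordered. Its image contains the interior of $\Delta_d$, since $\sum_ix_i/(t-i)$ has a zero in each interval $(j-1,j)$ when all $x_i>0$. By compactness, $\pi$ is a homeomorphism from $[0,1]^d$ to $\Delta_d$.

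The component $\pi_i$ vanishes exactly on the set $Z_i$, where
\[
Z_0=\{u_1=0\},\qquad Z_i=\{u_i=1\}\cup\{u_{i+1}=0\}\ \ (0<i<d),\qquad Z_d=\{u_d=1\}.
\]
Thus $\pi$ merges the facets of the cube at most two at a time.

\begin{theorem}\label{thm:simplex}
For every smooth positive probability density on $\Delta_d$, in particular the uniform one, there is a homeomorphism $\tau:[0,1]^d\to\Delta_d$ that carries the uniform distribution to that density and is in $W^p$ for all $p<3$. It can be chosen so that each $\tau_i$ vanishes exactly on $Z_i$.
\end{theorem}
\begin{proof}
With $\psi$ from Lemma~\ref{lem:corner}, $\kappa=P^{-1}\circ\psi$ is a homeomorphism of $Q$ that fixes every point outside $[0,1/4)^2$. For $1\le j<d$, let $\kappa_j$ be the homeomorphism of the cube that applies $\kappa$ to the pair $(1-u_j,u_{j+1})$. It moves only points with $u_j>3/4$ and $u_{j+1}<1/4$, and it preserves those inequalities. Hence the maps that move a given point act on disjoint pairs of coordinates, and the $\kappa_j$ commute. They preserve each $Z_i$, since $\kappa$ preserves $\partial Q$. Define the homeomorphism
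\[
\sigma=\pi\circ\kappa_1\circ\dots\circ\kappa_{d-1}.
\]

Fix $u^*\in[0,1]^d$ and let $S=\{j:u^*_j>1/2>u^*_{j+1}\}$. The pairs $\{j,j+1\}$ with $j\in S$ are disjoint, and near $u^*$ only the $\kappa_j$ with $j\in S$ act. Note that $(t-j+a)(t-j-b)=(t-j)^2+(a-b)(t-j)-ab$. So for $u$ near $u^*$, the numerator in \eqref{eq:pf} that corresponds to $\sigma(u)$ is
\begin{equation}\label{eq:factors}
\prod_{j\in S}\bigl((t-j)^2+X_j(t-j)-Y_j\bigr)\prod_{k\text{ unpaired}}(t-k+1-u_k),
\end{equation}
where $(X_j,Y_j)=\psi(1-u_j,u_{j+1})$.

At $u^*$ the factors in \eqref{eq:factors} are pairwise coprime. Indeed, two roots can coincide only if $\lambda_j=\lambda_{j+1}=j$, and then $j\in S$ and both roots belong to one factor. Multiplication of monic polynomials is a local diffeomorphism at pairwise coprime factors $q_r$. To see this, suppose that $\sum_r\dot q_r\prod_{r'\ne r}q_{r'}=0$ with $\deg\dot q_r<\deg q_r$. Then each $q_r$ divides $\dot q_r$, so every $\dot q_r=0$.

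Near $u^*$, therefore, $\sigma$ is a Cartesian product of copies of $\psi$ and of the identity, followed by a smooth local diffeomorphism. By Lemmas~\ref{lem:comp} and~\ref{lem:corner}, $\sigma$ is in $W^p$ near $u^*$ for $p<3$, and it produces a smooth positive density near $\sigma(u^*)$. Since $u^*$ was arbitrary, both properties hold globally.

Now follow $\sigma$ by a diffeomorphism from Theorem~\ref{thm:moser} that makes the density uniform, then by a permutation of the coordinates, and then by a diffeomorphism from the uniform density to the prescribed one. Diffeomorphisms of $\Delta_d$ permute its facets, so we can choose the permutation to return each facet to its place. Lemma~\ref{lem:comp} completes the proof.
\end{proof}

\subsection{Mappings with seams to $B_d$ and $\mathbb S^d$}

Polar coordinates are one-to-one on the open cube, but they glue parts of its boundary together along a seam. If we allow this, then the ball and sphere can be obtained from the simplex by reflection.

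\begin{corollary}\label{cor:seams}
For $\cx=B_d$ and for $\cx=\mathbb S^d$, there is a uniformity preserving map from $[0,1]^d$ onto $\cx$ that is one-to-one on $(0,1)^d$ and is in $W^p$ for all $p<3$.
\end{corollary}
\begin{proof}
Let $\cx_+$ be the part of $\cx$ where all coordinates are nonnegative. It is diffeomorphic to $\Delta_d$. For the sphere, divide $(x_0,\dots,x_d)$ by the sum of its entries. For the ball, do the same to $(1-\|x\|^2,x_1,\dots,x_d)$. Theorem~\ref{thm:simplex} and Lemma~\ref{lem:comp} give a uniformity preserving homeomorphism $\sigma:[0,1]^d\to\cx_+$, in $W^p$ for all $p<3$, whose component $\sigma_i$ vanishes exactly on $Z_i$.

Use the box $[0,2]^d$ for the ball and the box $[-2,2]\times[0,2]^{d-1}$ for the sphere. Put $\hat u_j=1-\bigl|1-|u_j|\bigr|$ and
\[
x_j=\sign(1-|u_j|)\,\sigma_j(\hat u),\quad j=1,\dots,d.
\]
For the sphere, also put $x_0=\sign(u_1)\,\sigma_0(\hat u)$. Each component vanishes where its sign changes, so the map is continuous and hence in $W^p$. The unit cells of the box go uniformly onto the different orthants of $\cx$.

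The absolute values of the coordinates of $x$ determine $\hat u$. In the open box we have $\hat u_j>0$ for $j\ge2$. So for $j\ge1$, $x_j=0$ holds only if $|u_j|=1$, and $x$ determines every $|u_j|$. For the sphere, $x_0=0$ holds in the open box only if $u_1=0$, so $x$ also determines the sign of $u_1$. Rescaling the box to $[0,1]^d$ finishes the proof.
\end{proof}

By Theorem~\ref{thm:necball}, when $d\ge3$ this map to the ball is strictly smoother than any seamless one.

\section{A seamless mapping to the ball}\label{sec:ball}

A seamless map to the ball has to flatten all $d$ facets at each vertex together. We first transform each variable to have the density
\begin{equation}\label{eq:g}
g(t)=c_d\,(1-t^2)_+^{1-1/d},
\end{equation}
where $c_d$ is a normalizing constant. Next we move points along rays until their distribution is uniform on a star shaped body. The boundary of that body is not smooth, and we round it by a volume preserving flow. The flow follows the method of \citet{moser} along a path of mollified densities. \citet{km} build transport maps in a similar way from the heat flow. What has to be shown here is that the flow retains mixed smoothness, although it does not respect the coordinate axes.

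\subsection{Construction}

Let $\phi$ be a smooth even probability density supported in $[-1,1]$. For $0\le\eps\le1/2$, define
\[
g_\eps(t)=\int g(t-\eps r)\phi(r)\rd r,\qquad k_\eps(t)=\int g(t-\eps r)\,r\phi(r)\rd r,
\]
and on $\real^d$ put
\[
\rho_\eps(x)=\prod_{j=1}^dg_\eps(x_j),\qquad J_{\eps,i}(x)=k_\eps(x_i)\prod_{j\ne i}g_\eps(x_j).
\]
A dot will denote $\partial/\partial\eps$. For $\eps>0$ we have $\dot g_\eps=-k_\eps'$, and so $\dot\rho_\eps=-\operatorname{div}J_\eps$.

For $y\ne0$, let $\Pi_y$ be the orthogonal projection onto $y^\perp$, and set
\begin{align*}
m_\eps(y)&=d\,\|y\|^d\int_0^\infty w^{d-1}\rho_\eps(wy)\rd w,\\
V_\eps(y)&=d\,\|y\|^d\,\Pi_y\int_0^\infty w^{d-2}J_\eps(wy)\rd w.
\end{align*}
These are homogeneous of degrees $0$ and $1$ respectively, and they are smooth for $\eps>0$. Writing the divergence in polar coordinates and integrating along rays gives
\begin{equation}\label{eq:cont}
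\dot m_\eps=-\operatorname{div}_{\mathbb S^{d-1}}V_\eps\qquad\text{on }\mathbb S^{d-1}.
\end{equation}
We have $m_\eps\to m_0$ uniformly as $\eps\to0$. The $g_\eps$ are uniformly bounded below on $[-1/4,1/4]$, so there is a $z_*>0$ with $m_\eps\ge3z_*$ for all $\eps$. Let $K_\eps$ be the star shaped body $\{0\}\cup\{x\ne0:\|x\|^d\le m_\eps(x)\}$.

We describe $x\ne0$ by its direction $\theta=x/\|x\|$ and by $z=\|x\|^d$. In these coordinates Lebesgue measure is $d^{-1}\rd\theta\rd z$. For $s\in[-1,1]^d$, define
\[
R(s)=s\,\Bigl(d\int_0^1w^{d-1}\rho_0(ws)\rd w\Bigr)^{1/d},\qquad z_0(s)=\|R(s)\|^d.
\]
Along the ray $s=r\theta$, the derivative of $z_0$ with respect to $r$ is $d\,r^{d-1}\rho_0(s)$. On the boundary of $[-1,1]^d$ we have $z_0=m_0$. So $R$ is a homeomorphism from $[-1,1]^d$ to $K_0$ that carries the density $\rho_0$ to Lebesgue measure. It is smooth on $(-1,1)^d$.

Let $\chi$ now be a smooth function with $\chi(z)=0$ for $z\le z_*$ and $\chi(z)=1$ for $z\ge2z_*$. The rounding flow is
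\begin{equation}\label{eq:flow}
\dot y=\chi'(z)V_\eps(y),\qquad\dot z=\chi(z)\,\dot m_\eps(y),\qquad0\le\eps\le1/2.
\end{equation}
It keeps $\|y\|$ constant, and by homogeneity $(y/\|y\|,z)$ solves the same equations.

\subsection{Derivative bounds}

Fix $r_0\in(0,1/4)$ so that $z_0(s)\le z_*$ for $\|s\|\le2r_0$. We work on the shell $\Omega=\{y:r_0\le\|y\|\le\sqrt d\}$. There the integrands defining $m_\eps$ and $V_\eps$ vanish for $w\ge c$, where $c=2\sqrt d/r_0$. Put $\omega_\eps(t)=\eps+\bigl|1-|t|\bigr|$ and
\begin{align*}
A_\eps(y)&=\sum_{i=1}^d\int_0^c\frac{\eps}{\omega_\eps(wy_i)}\prod_{j=1}^d\omega_\eps(wy_j)^{-1/d}\rd w,\\
L(y)&=1+\int_0^c\prod_{j=1}^d\omega_0(wy_j)^{-1/d}\rd w.
\end{align*}
The next lemma says that the first derivative in each variable is covered by $A_\eps$, while each further derivative costs a factor $1/\eps$.

\begin{lemma}\label{lem:bounds}
We have $L\in L^q(\Omega)$ for all $q<\infty$. For $0<\eps\le1/2$, $v\subseteq1{:}d$ and any multi-index $\nu$, the following hold on $\Omega$:
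\begin{gather}
|\partial^\nu\partial^vV_\eps|+\eps\,|\partial^\nu\partial^v\dot m_\eps|\le C_\nu\,\eps^{-|\nu|}A_\eps,\label{eq:b1}\\
A_\eps\le C,\qquad\int_0^{1/2}A_\eps\,\frac{\mathrm d\eps}\eps\le CL,\label{eq:b2}\\
|V_\eps|+|\nabla V_\eps|\le C,\qquad|\dot m_\eps|+|\nabla\dot m_\eps|\le C\eps^{-1/d}.\label{eq:b3}
\end{gather}
\end{lemma}
\begin{proof}
The geometric mean of $d$ numbers is at most that of the two largest. Therefore
\[
L(y)\le1+\sum_{i<j}\int_0^c\frac{\mathrm dw}{\sqrt{\omega_0(wy_i)\omega_0(wy_j)}}
\le C\sum_{i<j}\log\Bigl(2+\frac1{\bigl||y_i|-|y_j|\bigr|}\Bigr),
\]
which is in every $L^q(\Omega)$.

For each integer $l\ge0$,
\begin{equation}\label{eq:oned}
|g_\eps^{(l)}|\le C_l\,\omega_\eps^{1-1/d-l},\qquad|k_\eps^{(l)}|\le C_l\,\eps\,\omega_\eps^{-1/d-l}.
\end{equation}
Where $\omega_0\le2\eps$, this follows by putting the derivatives on the kernel and using $g=O(\eps^{1-1/d})$. Elsewhere we put them on $g$, and for $k_\eps$ we also use $\int r\phi(r)\rd r=0$ and the mean value theorem. On the support of these functions, $\eps\le\omega_\eps\le2$. Hence
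\[
|\partial^\nu\partial^vJ_{\eps,i}(x)|\le C_\nu\,\eps^{-|\nu|}\frac{\eps}{\omega_\eps(x_i)}\prod_{j=1}^d\omega_\eps(x_j)^{-1/d}.
\]
The factors $\|y\|^d$ and $\Pi_y$ are smooth on $\Omega$, and $\dot\rho_\eps=-\operatorname{div}J_\eps$ contains one more derivative than $J_\eps$. This gives \eqref{eq:b1}.

Next, for fixed $a>1$,
\begin{equation}\label{eq:wint}
\int_0^c\omega_\eps(wy_j)^{-a}\rd w\le C_a\,\eps^{1-a}.
\end{equation}
The integrand is bounded if $|y_j|\le1/(2c)$, and otherwise we change variables to $wy_j$. Each integrand in $A_\eps$ is at most $\eps\sum_j\omega_\eps(wy_j)^{-2}$, so $A_\eps\le C$. For the second part of \eqref{eq:b2}, use $\omega_\eps\ge\omega_0$ in the factors with $j\ne i$, and $\int_0^{1/2}\omega_\eps^{-1-1/d}\rd\eps\le d\,\omega_0^{-1/d}$ in the remaining one.

The first part of \eqref{eq:b3} follows from \eqref{eq:b1} with $\nu=0$ and $|v|\le1$. By \eqref{eq:oned}, every derivative of $J_\eps$ of order at most two is bounded by $C\eps\sum_j\omega_\eps(x_j)^{-2-1/d}$. The second part now follows from \eqref{eq:wint}.
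\end{proof}

\subsection{Mapping from $[0,1]^d$ to $B_d$}

\begin{theorem}\label{thm:ball}
There is a uniformity preserving homeomorphism $\tau:[0,1]^d\to B_d$ that is in $W^p$ for all $p<2+1/(d-1)$.
\end{theorem}
\begin{proof}
By \eqref{eq:b3}, the supremum and the Lipschitz constant of the field in \eqref{eq:flow} are integrable in $\eps$. The flow from time $0$ to time $1/2$ is therefore a homeomorphism of $\mathbb S^{d-1}\times\real$. It is the uniform limit, as $\eta\to0$, of the smooth flows from time $\eta>0$ to time $1/2$. It preserves $\rd\theta\rd z$, because the field is divergence free by \eqref{eq:cont}. It fixes the points with $z\le z_*$, and the curves $\eps\mapsto(\theta,m_\eps(\theta))$ are trajectories. So it defines a volume preserving homeomorphism from $K_0$ to $K_{1/2}$.

Let $T$ be $R$ followed by this homeomorphism. We claim that $T\in W^q([-1,1]^d)$ for all $q<\infty$. For $\|s\|\le2r_0$ we have $T=R$, which is smooth there. For $\|s\|\ge r_0$,
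\begin{equation}\label{eq:T}
T(s)=z_{1/2}(s)^{1/d}\,y_{1/2}(s)/\|s\|,
\end{equation}
where $(y_\eps,z_\eps)$ solves \eqref{eq:flow} with initial value $(s,z_0(s))$.

To justify differentiation, we first impose that initial value at a time $\eta>0$. The solution is then smooth in $s\in(-1,1)^d\cap\Omega$, and no constant below will depend on $\eta$. Write $y_\eps=s+\xi_\eps$. By \eqref{eq:b3}, $|\xi_\eps|\le C\eps$. It follows that $\omega_\eps(ws_j)\le C\omega_\eps(wy_{\eps,j})$ for $w\le c$, and so
\begin{equation}\label{eq:shift}
A_\eps(y_\eps)\le CA_\eps(s).
\end{equation}
We show by induction on $|v|\ge1$ that, for some exponent $N_v$,
\begin{equation}\label{eq:ind}
|\partial^v\xi_\eps|\le C\eps\,L(s)^{N_v},\qquad|\partial^vz_\eps|\le CL(s)^{N_v},\qquad\eta\le\eps\le1/2.
\end{equation}
At the initial time, $\partial^v\xi=0$. Also $|\partial^vz_0|\le CL$, because $g+|g'|\le C\omega_0^{-1/d}$.

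Let $F(y,z)$ be either right hand side of \eqref{eq:flow}. By the Faa di Bruno formula, $\partial^v[F(s+\xi_\eps,z_\eps)]$ is a finite sum of terms
\[
(\partial_y^{\nu}\partial_y^{v_0}\partial_z^lF)(y_\eps,z_\eps)\prod_{r=1}^{|\nu|}\partial^{\ell_r}\xi_{\eps,k_r}\prod_{r=1}^l\partial^{\ell'_r}z_\eps .
\]
Here the nonempty sets $\ell_r$ and $\ell'_r$, together with the possibly empty set $v_0$, partition $v$. The set $v_0$ records the derivatives that fall directly on $s$.

The terms in which some $\ell_r$ or $\ell'_r$ equals $v$ are linear in $\partial^v\xi_\eps$ and $\partial^vz_\eps$, and \eqref{eq:b3} bounds their coefficients. In every other term the induction hypothesis applies to all factors in the two products. The $|\nu|$ factors involving $\xi_\eps$ supply $\eps^{|\nu|}$, which cancels the $\eps^{-|\nu|}$ in \eqref{eq:b1}. Put $U=|\partial^v\xi_\eps|+|\partial^vz_\eps|$. Using \eqref{eq:shift}, we get, for some $N$,
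\begin{align*}
|\partial^v\dot\xi_\eps|&\le CU+CA_\eps(s)L(s)^N,\\
|\partial^v\dot z_\eps|&\le C\eps^{-1/d}U+C\eps^{-1}A_\eps(s)L(s)^N.
\end{align*}
Gronwall's inequality and \eqref{eq:b2} give $U\le CL^{N+1}$. The first line then gives $|\partial^v\dot\xi_\eps|\le CL^{N+1}$, and integrating it completes the proof of \eqref{eq:ind}.

Now let $\eta\to0$. The solutions converge uniformly, and their mixed partial derivatives are bounded in every $L^q$ by \eqref{eq:ind} and Lemma~\ref{lem:bounds}. So the limit has weak mixed partial derivatives in every $L^q$. Since $z_{1/2}>0$ in \eqref{eq:T}, Lemma~\ref{lem:comp} proves the claim about $T$.

The density \eqref{eq:g} has $\int_{-1}^1g^{1-p'}<\infty$ exactly when $(p'-1)(1-1/d)<1$, that is, when $p'<2+1/(d-1)$. By Lemma~\ref{lem:sub}, the map $T(G^{-1}(u_1),\dots,G^{-1}(u_d))$ is in $W^p$ throughout the stated range. It is a uniformity preserving homeomorphism onto $K_{1/2}$. That body has a smooth positive radial function, so it is diffeomorphic to $B_d$. By Theorem~\ref{thm:moser}, the diffeomorphism can be chosen to preserve uniformity. Composing with it and using Lemma~\ref{lem:comp} gives $\tau$.
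\end{proof}

\section{Consequences for scrambled nets}\label{sec:rqmc}

Theorems~\ref{thm:necsimplex} and~\ref{thm:simplex} give the exact range of $p$ for seamless maps to the simplex. Theorems~\ref{thm:necball} and~\ref{thm:ball} give it for the ball. Both ranges include $p=2$.

\begin{corollary}
Let $\cx$ be $\Delta_d$, $B_d$ or $\mathbb S^d$, and let $\tau$ be the uniformity preserving map to $\cx$ from Theorem~\ref{thm:simplex}, Theorem~\ref{thm:ball} or Corollary~\ref{cor:seams}. Let $u^{(1)},\dots,u^{(n)}$ be a scrambled net as in Section~\ref{sec:smooth}. Then for every $f\in C^d(\cx)$, the estimate
\[
\frac{\vol(\cx)}n\sum_{i=1}^nf(\tau(u^{(i)}))
\]
is unbiased for $\int_\cx f(x)\rd x$ and has RMSE $O(n^{-3/2}(\log n)^{(d-1)/2})$.
\end{corollary}
\begin{proof}
Each $u^{(i)}$ is uniformly distributed, so the estimate is unbiased by \eqref{eq:up}. Lemma~\ref{lem:comp} gives $f\circ\tau\in W^2$, and \eqref{eq:rate} applies.
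\end{proof}

This rate can also be obtained with importance weights, or by cutting the domain into curved cubes and sampling each of them. The corollary shows that neither device is necessary. There is, however, a limit to what a seamless map can do. The usual theory for higher order nets asks for square integrable mixed derivatives of order two in each variable. That implies membership in $W^\infty$, which Section~\ref{sec:nec} rules out for seamless maps to the simplex and the ball.

Our maps are defined through differential equations, and we have not estimated how the constants grow with $d$. Closed form maps in $W^2$ would be more useful in practice. Our necessary conditions cover only seamless maps. We do not know whether a map with seams that is one-to-one on the open cube can reach $p=3$.

\end{document}
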